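# Packet Loss in Large Random Access Networks with Piggybacked Reports: Decentralization Costs About ln(1/δ)/ln ln(1/δ) Buffer Spaces at Load 1−δ

Claude

*Autonomous unpublished manuscript*

## Abstract

Random access (RA) devices have small buffers and cannot see one another's queues. We ask how little packet loss any decentralized protocol, learned or designed, can achieve. In our model, $N$ devices with buffers of $B$ packets share a slotted collision channel. Arrivals are independent and Poisson, with comparable rates and total load $1-\delta$. All devices hear the header of every successful transmission. We fix $B$ and $\delta$ and let $N\to\infty$.

For $\delta>0$, a centralized scheduler loses $N^{-B+o(1)}$ packets per slot. We prove that the optimal decentralized loss is $N^{-(B-\beta(\delta))_++o(1)}$, where $\beta(\delta)\sim\ln(1/\delta)/\ln\ln(1/\delta)$ as $\delta\to0$. This exponent is exact for all small $\delta$ outside a set of logarithmic density zero. For the remaining small $\delta$, we determine the penalty $\beta$ up to a factor $1+o(1)$. At full load, the optimal loss is $((e+o(1))\ln B/B)^B$ when first $N$ and then $B$ tends to infinity. One header integer of $O(\log N)$ bits attains these bounds without knowledge of the rates, and the converse allows headers of any length. Without headers, the full-load loss is $\Omega(1/B^2)$.

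## 1 Introduction

**1) Background and Motivations:** A heavily loaded RA network faces two risks. If a device waits too long, its buffer overflows. If it is given the channel too early, it may have nothing to send, and near full load there are few slots to spare. A central scheduler avoids both risks by looking at the queues. Decentralized devices learn about the queues only through the channel they are trying to share. They can attach reports to their packets, but such a report uses up a packet.

**2) The Learning Approach and Its Limitations:** Oh et al. [1] apply multi-agent reinforcement learning to RA with finite buffers. They put the private queue length into each device's reward to discourage overflow, and they measure lost packets. Their experiments suggest that exchanging one scalar per device can replace centralized training. Their theory gives convergence to a neighborhood of a stationary point, so it does not say how small the loss can be. This leaves three questions. How much buffer does decentralization cost? Can long messages do better than one scalar? What is lost if the deployed policies exchange nothing?

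**3) Our Approach and Contributions:** We answer these questions for messages carried on the shared channel. Throughout, arrivals are Poisson with comparable rates, and $N\to\infty$ with the buffer size and load fixed. We reduce the network problem to a game with one queue, in which a controller sees the queue only when it removes a packet. The controller loses if it polls an empty queue or lets the queue reach $b$. Let $M_b$ be its best mean lifetime.

- We prove that $M_b^{1/b}\sim b/(e\ln b)$ and give an explicit controller with this growth (Theorem 1).
- We give a protocol with loss $O((\ln^3N/N)^{B-b+1})$ whenever $b\le B$ and $\delta\ge28/M_b$. Its header is one integer, and it needs no prior knowledge of the rates (Theorem 2).
- We show that every protocol has loss $\Omega(N^{-(B-b)})$ whenever $b\le B$ and $\delta\le1/(256M_b)$. This allows arbitrary headers, shared randomness, and signaling by collisions or silence (Theorem 3).
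- These bounds determine the loss exponent for small $\delta$ outside a set of logarithmic density zero, and the full-load loss up to an absolute constant factor (Theorem 4). Without headers, the buffer penalty is at least of order $\delta^{-1/2}$ (Corollary 1).

Section 2 reviews related work and Section 3 gives the model. Section 4 contains the protocol and the main proofs. Section 5 compares the result with baselines, and Section 6 concludes.

## 2 Related Work

**1) Queueing on a Shared Channel:** Ouyang and Teneketzis [3] achieve full throughput and mean delay at most $2N/\delta$ for Bernoulli arrivals, using channel feedback alone. With control bits in packets, Chlebus et al. [4] obtain stability at injection rate one, and Bienkowski et al. [5] keep the total backlog within $O(N^2)$ of the centralized optimum. Piggybacked bandwidth requests are analyzed for WiMAX in [6].

The closest information structure is that of Mohan et al. [7]. They put queue lengths in headers, study mean delay with infinite buffers, and advocate exhaustive service. Overflow exponents have been studied for centralized schedulers with large buffers [8] and with small buffers and many users [9]. To our knowledge, matching loss bounds over all decentralized protocols were not previously known for buffers that stay fixed as the network grows.

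**2) Learning-Based RA:** The analyses in [1] and its successor [2] concern the convergence of particular actor-critic methods. Our converse applies to the deployed policies, however they were trained, provided that they communicate only over the channel.

**3) Techniques We Borrow:** Revealing two participants of each collision, so that the devices stay conditionally independent, follows Molle's genie argument [10]. It is an instance of the rectangle property of communication protocols [11], and a similar independence lemma appears in [3]. Choosing the next observation time at the current observation is the idea of self-triggered control [12]. Keeping packets in reserve is a form of safety stock [13]. Our contention step is a standard halving scheme in the style of [14].

## 3 System Model and Problem Formulation

Slot $t=0,1,\dots$ is the interval $[t,t+1)$. Packets reach the devices according to independent Poisson processes of rates $\lambda_1,\dots,\lambda_N$, with $\sum_i\lambda_i=1-\delta$. Each buffer holds $B\ge1$ packets and starts empty. Let $q_i^{(t)}$ be the content of buffer $i$ at time $t$, before any transmission. An arrival that finds a full buffer is lost. A device may also discard packets, which count as lost.

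In each slot, a device either waits or transmits a *frame*. A frame consists of a header, which is any finite bit string, and at most one buffered packet.

- If exactly one device transmits, its packet, if any, leaves the buffer at time $t$. All devices learn the sender, the header, and whether there was a packet.
- Otherwise nothing is delivered. All devices learn whether the slot was idle or had a collision.

A slot is *wasted* if it delivers no packet.

A *protocol* determines each device's decisions from its own past arrivals, the past feedback, and random seeds independent of the arrivals. Seeds may be shared. Memory and computation are unrestricted, and the protocol may depend on $N$, $B$ and the rates. Its loss is

$$L=\limsup_{T\to\infty}\frac1T\,\mathbb E[\text{packets lost by time }T].$$

We write $L_N^*$ for the infimum of $L$ over all protocols.

As in [1], queues are finite and private, and successes are public. Unlike [1], every frame occupies one slot and there are no side links.

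## 4 The Proposed Appointment-Based Approach

### 4.1 The Single-Queue Game: A Primer

Fix $b\ge1$. A queue starts with $b-1$ packets and is fed by a Poisson process of rate one. A controller polls it at times $0\le\sigma_1\le\sigma_2\le\dots\le\infty$, and each poll removes one packet. The time $\sigma_1$ depends only on an independent seed. The time $\sigma_{n+1}$ depends on the seed and the arrivals up to $\sigma_n$.

The game ends when a poll finds the queue empty or when the queue reaches $b$. Let $M_b$ be the supremum of the mean duration over all controllers. Then $M_1=1$. Also $M_{b+1}\ge M_b$, since a controller for $b$ can be used after one initial poll. The *headroom* is $b$ minus the queue length.

### 4.2 An Explicit Controller

Each packet kept in the queue pays for one more observation but takes away one unit of headroom. The following rule balances these effects. For $b\ge9$, set $R_{b+1}=0$ and compute, for $n=b,b-1,\dots$,

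$$\tau_n=\big(n!\,e^{-R_{n+1}}\big)^{1/n},\qquad R_n=R_{n+1}+\tau_n-2. \tag{1}$$

Stop at the first index with $\tau_n<4$, and let $n_0$ be the last index with $\tau_n\ge4$. At the start and after every poll, the controller looks at the headroom $n$. If $n<n_0$, it polls again immediately. Otherwise it waits for time $\tau_n$ and then polls.

### 4.3 The Proposed Decentralized Protocol

Fix $b\le B+1$ and a controller with mean lifetime at least $M_b/2$. Theorem 1 shows that $M_b$ is finite. For now, assume that device $i$ knows $\lambda_i$.

Device $i$ runs the controller on a *virtual queue* $X_i$, which is fed by its own arrivals and ignores the channel and the real buffer. One unit of game time is $1/\lambda_i$ slots. After a poll that finds $X_i$ empty, no further poll is planned. The arrival that raises $X_i$ to $b$ is an *alarm*. It removes one virtual packet and starts a fresh game.

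Polls and alarms are called *events*. The planned time of the next poll changes only at events. The cycles between alarms are i.i.d., with mean game length between $M_b/2$ and $M_b+b$. The Markov process consisting of the current seed and the history since the last alarm therefore has a stationary law.

Real time is divided into epochs. An epoch has $N$ setup slots followed by $N^{B+2}$ blocks of $F=\lceil\ln^3N\rceil$ slots. A device's *appointment* is the index of the block containing its next planned poll.

> **Algorithm 1: One epoch of the appointment protocol.**
>
> 1. **Setup.** Each device discards its packets, including those that arrive during setup. It draws its virtual state for the start of block 1 from the stationary law. It announces its appointment in its own setup slot.
> 2. In each block $k+1\ge2$, execute the events of block $k$ as follows.
>    - **Contention.** The contenders are the devices that had an event in block $k$ but whose appointment was not $k$. Put $m_0=\lceil3F/M_b\rceil$ and $m_{r+1}=\lfloor m_r/2\rfloor$. For each $m_r\ge1$, run a stage of $4m_r+\lceil\ln^2N\rceil$ slots. In each slot, every contender not yet heard sends an empty frame with probability $1/m_r$.
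>    - **Service.** The devices with appointment $k$ and those just heard take turns in index order. Each sends one frame per event it had in block $k$, with a packet if it has one. The header is $k$ if another such frame follows. Otherwise it is the device's appointment as of the end of block $k$.

Appointments beyond the epoch share one code word, so headers have $O(\log N)$ bits for fixed $B$.

A device with appointment $k$ has an event in block $k$. Any other device with an event in that block had an alarm there. The epoch *fails* if some contender is not heard or some block is too short. We make no claim about the remainder of a failed epoch, and the next setup resets everything.

### 4.4 Theoretical Performance Analysis

**Assumption 1 (Comparable Rates).** We have $0\le\delta\le1/2$, and $1/(\kappa N)\le\lambda_i\le\kappa/N$ for all $i$.

**Assumption 2 (Large Network).** The parameters $B,\delta,\kappa$ are fixed and $N\to\infty$. Constants in asymptotic statements about $N$ may depend on these parameters.

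Theorem 1 concerns only the game. All later results use both assumptions.

**Theorem 1 (Optimal Lifetime).** *Every $M_b$ is finite, and as $b\to\infty$,*

$$M_b=\left((1+o(1))\frac{b}{e\ln b}\right)^b.$$

*The mean lifetime of the controller in Section 4.2 has the same form.*

*Proof.* Write $\ell=\ln b$. By monotonicity, it suffices to consider large $b$.

*Step 1: The explicit controller has mean lifetime at least $e^{R_{n_0}}$.* Give potential $\varphi_n=e^{-R_n}$ to a wait that begins with headroom $n\ge n_0$. Give potential $1=\varphi_{b+1}$ to a finished game. Let $A\sim\mathrm{Poisson}(\tau_n)$ count the arrivals during the wait. The contributions to the expected next potential are as follows.

- The outcome $A=0$ contributes $e^{-\tau_n}\varphi_{n+1}=e^{-2}\varphi_n$.
- Since $\tau_n\le(n!)^{1/n}\le(n+1)/2$, the outcomes $A\ge n$ contribute at most $2e^{-\tau_n}\tau_n^n/n!=2e^{-2}\varphi_n$.
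- The outcome $A=1$ contributes $\tau_ne^{-\tau_n}\varphi_n\le e^{-2}\varphi_n$, because $\tau_n\ge4$.
- If $n>n_0$, the outcomes $2\le A<n$ contribute at most $\varphi_{n-1}\le e^{-2}\varphi_n$.

As $5e^{-2}<1$, the expected potential does not increase when $n>n_0$. When $n=n_0$, the outcomes $1\le A<n$ lead back to $n_0$, so the expected increase is at most $3e^{-2}\varphi_{n_0}\le\varphi_{n_0}/2$.

The potential starts at $\varphi_{n_0}$ and almost surely ends at 1. Hence the mean number of waits is at least $2(e^{R_{n_0}}-1)$. Every wait except the last has length at least 4, and $R_{n_0}\ge2$. This proves the claim.

*Step 2: A lower bound on $R_{n_0}$.* Put $\psi_n=e^{R_n/b}$. For $n=b-j$ we have $n!\ge(b/e)^bb^{-j}$, so (1) gives

$$\max\{\tau_n,1\}\,\psi_{n+1}\ge\frac be\,b^{-j/b}. \tag{2}$$

Let $J$ be the first $j$ with $\tau_{b-j}<\sqrt\ell$, and put $z=b^{-J/b}$. For large $b$, we have $b-J+1\ge n_0$. For $j<J$, (2) implies

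$$\psi_n-\psi_{n+1}\ge\psi_{n+1}\frac{\tau_n-2}{b}\ge\Big(1-\frac2{\sqrt\ell}\Big)\frac{b^{-j/b}}e.$$

Summing over $j<J$ gives the first bound below, and (2) at $j=J$ gives the second:

$$\psi_{b-J+1}\ge\Big(1-\frac2{\sqrt\ell}\Big)(1-z)\frac b{e\ell},\qquad\psi_{b-J+1}\ge\frac{bz}{e\sqrt\ell}.$$

Use the first if $z\le\ell^{-1/2}$ and the second otherwise. In both cases, $\psi_{n_0}\ge(1-o(1))b/(e\ell)$.

*Step 3: Every controller obeys a similar recursion.* Take any controller and any time at which the game is still running. Condition on the seed and all arrivals so far. Suppose that the probability of ending within a further time $H$ is less than $e^{-H}$. We will bound $H$.

Follow the continuation in which no packet arrives. For $1\le n\le b+1$, let $S_n$ be the time until the headroom is at least $n$, capped at $H$. Headroom $b+1$ stands for polling the empty queue. Then $S_1=0$. Also $S_{b+1}=H$, since otherwise this continuation would end the game with probability at least $e^{-H}$.

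For the rest of the proof, redefine $\tau_n=S_{n+1}-S_n$, $R_n=H-S_n$ and $\psi_n=e^{R_n/b}$.

Suppose that $\tau_n>0$ and nothing arrives by $S_n$. Then the headroom is $n$, and the next poll comes no earlier than $S_{n+1}$, whatever arrives in between. Exactly $n$ arrivals in that interval end the game. Therefore $e^{-S_{n+1}}\tau_n^n/n!\le e^{-H}$, that is,

$$\tau_n^n\le n!\,e^{-R_{n+1}},\qquad R_n=R_{n+1}+\tau_n,\qquad R_{b+1}=0,\quad R_1=H. \tag{3}$$

*Step 4: An upper bound on $H$.* Follow $\psi_n$ as $n$ decreases. By (3), $\tau_n\le n\psi_{n+1}^{-b/n}\le b/\psi_{n+1}$, so each step multiplies $\psi$ by at most $e$. The steps that begin with $\psi\le b/\ell^2$ therefore end with $\psi\le eb/\ell^2$. In all later steps, $\tau_n\le\ell^2$.

Consider a later step with $n=b-j\ge b/2$. Since $n!\le b!/n^j$, (3) gives $\tau_n^b\le b!\,e^{-R_{n+1}}(\tau_n/n)^j$. Hence, uniformly in $j$,

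$$\psi_n-\psi_{n+1}=\psi_{n+1}(e^{\tau_n/b}-1)\le\frac{1+o(1)}e\Big(\frac{2\ell^2}b\Big)^{j/b}.$$

These increments sum to at most $(1+o(1))b/(e\ell)$.

In a later step with $n<b/2$, we have $\tau_n\le b/\psi_{n+1}^2\le\ell^4/b$. Together, these steps multiply $\psi$ by at most $e^{\ell^4/b}=1+o(1)$.

Thus $H\le H_b$ for a number $H_b$ that depends only on $b$ and satisfies $e^{H_b/b}=(1+o(1))b/(e\ell)$. Now take $H=H_b+1$. A running game ends within time $H$ with conditional probability at least $e^{-H}$. So $M_b\le He^H$, which matches Steps 1 and 2. ∎

**Theorem 2 (Achievable Loss).** *There are protocols with $O(\log N)$-bit headers, using no knowledge of the rates, with the following guarantees.*

*(a) If $1\le b\le B$ and $\delta\ge28/M_b$, then $L=O\big((\ln^3N/N)^{B-b+1}\big)$.*

*(b) If $\delta=0$, then $L\le30/M_{B+1}+o(1)$.*

*Proof.* We first analyze one epoch of Algorithm 1, with $b\le B+1$ and known rates satisfying

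$$\sum_i\lambda_i\le1-\frac{27}{M_b},\qquad0<\lambda_i\le\frac{2\kappa}N. \tag{4}$$

All estimates are uniform over these rates.

*Step 1: Failures are negligible.* A cycle has as many virtual removals as arrivals. It has one alarm and at most one empty poll. In stationarity, device $i$ therefore has alarms at rate at most $2\lambda_i/M_b$ and events at rate at most $\lambda_i(1+2/M_b)$.

A device with $A$ arrivals in a block has at most $b+2A$ events there, and $\mathbb P(A>\ln N)=N^{-\omega(1)}$. The virtual queues are independent. Apply Bernstein's inequality to their counts, truncated at $b+2\ln N$. Except with probability $N^{-\omega(1)}$, a given block has at most $3F/M_b$ alarms and at most $(\sum_i\lambda_i+2.5/M_b)F$ events.

Suppose that contention stage $r$ starts with at most $m_r$ contenders. While more than $m_r/2$ remain, each slot has a lone sender with probability at least $1/(2e)$. At most $\lceil m_r/2\rceil$ such slots are needed to leave at most $m_{r+1}$ contenders. By a Chernoff bound, the stage achieves this except with probability $e^{-\Omega(\ln^2N)}$.

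Contention takes at most $(24/M_b+o(1))F$ slots in total. By (4), contention and service then fit into the block for large $N$. A union bound over the blocks shows that the epoch fails with probability $N^{-\omega(1)}$.

By Cauchy–Schwarz, failures contribute $N^{-\omega(1)}$ to the loss per slot. Setup discards at most $N(B+1)$ packets in expectation, which contributes $O(N^{-B-1})$.

*Step 2: Overflow in an epoch that does not fail.* Let $Y_i$ be $X_i$ plus the number of virtual removals not yet executed on the channel. An arrival increases $Y_i$ by one. Executing a removal decreases $Y_i$ by one, and it also decreases the real queue unless that queue is empty. So the real queue never exceeds $Y_i$.

All unexecuted removals occurred in the current or previous block. Hence $Y_i$ is at most $b-1$ plus the number of arrivals to device $i$ in the last $2F$ slots.

If $b\le B$, an arrival can overflow only if at least $B-b+1$ others reached the same device in the preceding $2F$ slots. This has probability at most $(4\kappa F/N)^{B-b+1}$.

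If $b=B+1$, an overflowing arrival either finds $X_i=B$ and is an alarm, or follows an event of the same device in the preceding $2F$ slots. The total rate of such arrivals is at most $2/M_b+O(F/N)$.

*Step 3: Unknown rates.* Suppose that the true load is at most $1-28/M_b$. In each epoch, let every device use its empirical arrival rate from the earlier epochs, or $1/N$ if it has seen no arrivals. For fixed $N$, these estimates converge almost surely and eventually satisfy (4).

Epochs have a fixed length. An epoch with the true rates can thus be coupled to one with the estimated rates so that the arrivals agree with probability tending to one. The difference in expected loss tends to zero by Cauchy–Schwarz. Dominated convergence carries the bounds of Steps 1 and 2 over to $L$. This proves (a).

For (b), we may assume $M_{B+1}>30$, since $L\le1$. Discard each arrival independently with probability $28/M_{B+1}$, and run the protocol with $b=B+1$ on the remaining traffic. ∎

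The proof uses only a lower bound on the controller's mean lifetime. It therefore also applies to the explicit controller, with $M_b$ replaced by that controller's mean lifetime.

**Theorem 3 (Converse for All Protocols).** *For all sufficiently large $N$, every protocol satisfies the following.*

*(a) If $1\le b\le B$ and $\delta\le1/(256M_b)$, then $L\ge cN^{-(B-b)}$, where $c=c(B,\kappa)>0$.*

*(b) If $\delta=0$, then $L\ge1/(136M_{B+1})$.*

*Proof.* Condition on all seeds. The finite-horizon inequalities below are linear, so they can be averaged over the seeds before taking limits.

*Step 1: Conditional independence.* The *record* of a slot is its feedback together with the indices of the two lowest-numbered transmitters, or of all transmitters if there are fewer than two. We say that these devices are *named*.

Given the earlier records, a device's frame depends only on its own arrivals. Each record is a conjunction of conditions on single devices. For example, naming $i<j$ says that these two transmit and that every other device below $j$ waits. By induction, the arrival patterns producing a history $h$ of records form a product set. The devices therefore act independently given $h$.

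Let $p_i$ be the probability that device $i$ transmits in the next slot, given $h$. Its *default action* is to transmit if $p_i>1/2$ and to wait otherwise. On impossible histories, define the protocol and the defaults arbitrarily.

*Step 2: Faults are rare.* Device $i$ has a *channel fault* in a slot in either of two cases:

- it departs from its default action, and switching it alone to the default would change the set of named devices;
- it transmits alone without a packet.

Let $w$ be the probability that the slot is wasted, given $h$. We show that the expected number of channel faults is at most $16w$, by counting three kinds.

First, a faulty transmitter is named. Faulty transmitters in wasted slots therefore contribute at most $2w$.

Second, a faulty transmitter in a slot that is not wasted transmits alone and has $p_i\le1/2$. Put $s=\sum_ip_i$. If $s\le3$, this event has probability at most $2s\prod_i(1-p_i)\le6w$. If $s>3$, a lone transmission has probability at most $se^{1-s}<1/2$, which is then less than $w$.

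Third, a faulty silent device has $p_i>1/2$, and at most one lower-numbered device transmits.

- Suppose that only one device has $p_i>1/2$. Whatever the others do, one of its two actions wastes the slot. So its probability of silence is $1-p_i\le w$.
- Suppose that at least two devices have $p_i>1/2$. Then $w\ge1/4$. The $r$-th of them is silent and faulty with probability at most $\frac12\cdot r2^{1-r}$. These probabilities sum to at most $2\le8w$.

This proves the bound $16w$.

We also count each lost packet as a *fault* of its device. The number of wasted slots before $T$ is at most $T$ minus the arrivals, plus the losses, plus $NB$. The long-run rate of all faults is therefore at most

$$16(\delta+L)+L=16\delta+17L. \tag{5}$$

*Step 3: Until it has a fault, a device plays the game.* Fix $b\le B+1$, a device $i$, and an integer stopping time $t_0$ with $q_i^{(t_0)}\le b-1$. We construct a controller for the game driven by the arrivals to $i$ after $t_0$, with time scaled by $\lambda_i$. Its seed consists of the whole past at $t_0$ and all arrivals to the other devices.

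The controller first polls $b-1-q_i^{(t_0)}$ times at time zero. It then simulates the network slot by slot, with device $i$ taking its default action. This requires no knowledge of the new arrivals to $i$ until a slot in which $i$ is the only transmitter. At that slot the controller polls, learns the arrivals so far, and computes the frame that $i$ would send. If $i$ would not send a packet, the controller never polls again. Otherwise it continues the simulation.

This is an admissible controller, so its lifetime $\zeta$ has conditional mean at most $M_b$. Until the first fault of $i$, the simulated records equal the real records, and the game's queue equals the real queue while the game runs.

Put $\eta=1/(2(b+M_b))$. Call the ending *brief* if the queue reaches $b$ at most $\eta$ before the next planned poll. A brief ending requires an arrival in the last $\eta$ time units of some wait. The end of each wait is fixed when it begins, so this has conditional probability at most $\eta$ per wait. The number of waits begun is at most $b$ plus the number of arrivals by time $\zeta$, and so has mean at most $b+M_b$. Thus the ending is brief with probability at most $1/2$.

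Call the slots from $t_0$ through $\lfloor t_0+(\zeta+\eta)/\lambda_i\rfloor$ an *attempt*. The simulation is causal, so the attempt ends at a stopping time. For large $N$, its conditional mean length is at most $2M_b/\lambda_i$. If the ending is not brief, one of the following cases applies.

- The game ends at an empty poll. Unless it had an earlier fault, device $i$ is silent against its default or transmits alone without a packet. Either way it has a fault.
- The queue reaches $b=B+1$. The real queue cannot do so, so device $i$ has had a fault.
- The queue reaches $b\le B$ and no poll is planned within time $\eta$. Then device $i$ has a fault during the attempt, or $q_i^{(t)}\ge b$ in at least $\eta/\lambda_i-1\ge\eta/(2\lambda_i)$ of its slots.

*Step 4: Counting attempts.* Charge device $i$ one unit per fault and $2\lambda_i/\eta$ units per slot with $q_i^{(t)}\ge b$. By Step 3, each attempt collects at least one unit with conditional probability at least $1/2$.

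Start the first attempt at time zero. Start each later attempt at the first slot after the previous attempt with $q_i^{(t)}\le b-1$. Let $\nu$ count the attempts started before $T$, and let $G$ count the slots before $T$ that lie outside attempts. Then $T\le\mathbb EG+(2M_b/\lambda_i)\mathbb E\nu$. At most one attempt is unfinished at $T$, so the expected charge by time $T$ is at least

$$\frac{2\lambda_i}\eta\,\mathbb EG+\frac{\mathbb E\nu}2-1\ \ge\ \frac{\lambda_iT}{4M_b}-1.$$

Sum over $i$, and use (5) and $\sum_i\lambda_i\ge1/2$. This gives

$$16\delta+17L+\frac{2x}\eta\ge\frac1{8M_b},\qquad x=\liminf_{T\to\infty}\frac1T\sum_{t<T}\sum_i\lambda_i\,\mathbb P\big(q_i^{(t)}\ge b\big). \tag{6}$$

*Step 5: From long queues to loss.* For $b=B+1$ we have $x=0$, and (6) proves (b).

In case (a), (6) shows that $L\ge1/(544M_b)$ or $x\ge\eta/(64M_b)$. The first alternative suffices. Under the second, an average of at least $Nx/\kappa$ devices hold $b$ or more packets. At most one of them delivers in a given slot. Each of the others loses a packet if it receives $B-b+1$ arrivals during that slot, which has probability $\Omega(N^{-(B-b+1)})$. Hence $L=\Omega(N^{-(B-b)})$. ∎

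To combine the bounds, define

$$\beta(\delta)=\max\{b:M_b\le1/\delta\}.$$

Call $\delta\in(0,1/256]$ *regular* if $\beta(256\delta)=\beta(\delta/28)$.

**Theorem 4 (Optimal Loss).**

*(a) If $\delta$ is regular, then*

$$L_N^*=N^{-(B-\beta(\delta))_++o(1)}.$$

*(b) For every $\delta\in(0,1/256]$, all limit points of $-\ln L_N^*/\ln N$ lie between $(B-\beta(\delta/28))_+$ and $(B-\beta(256\delta))_+$.*

*(c) As $\delta\to0$, each of $\beta(\delta)$, $\beta(\delta/28)$ and $\beta(256\delta)$ is $(1+o(1))\ln(1/\delta)/\ln\ln(1/\delta)$. The set of $y\in[0,Y]$ for which $e^{-y}$ is not regular has measure $O(Y/\ln Y)$.*

*(d) If $\delta=0$, then*

$$\frac1{136M_{B+1}}\le\liminf_{N\to\infty}L_N^*\le\limsup_{N\to\infty}L_N^*\le\frac{30}{M_{B+1}}.$$

*Both bounds equal $((e+o(1))\ln B/B)^B$ as $B\to\infty$.*

*Proof.* For the lower limit in (b), apply Theorem 2(a) with $b=\beta(\delta/28)+1$. If this exceeds $B$, use $L_N^*\le1$ instead. For the upper limit, apply Theorem 3(a) with $b=\min\{B,\beta(256\delta)\}$. Part (a) follows from (b).

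Theorem 1 gives $\ln M_b\sim b\ln b$, which inverts to the asymptotics in (c). If $e^{-y}\le1/256$ is not regular, then $y$ lies within $\ln256$ of some $\ln M_b$. Only $O(Y/\ln Y)$ of these intervals meet $[0,Y]$.

Part (d) follows from Theorems 1, 2(b) and 3(b). ∎

Taking $b=B$ in Theorems 2 and 3 also locates the largest load that can be carried with vanishing loss. Vanishing loss is possible if $\delta\ge28/M_B$ and impossible if $\delta\le1/(256M_B)$. The capacity lost to decentralization is thus $((e+o(1))\ln B/B)^B$, which decays faster than any exponential in $B$.

## 5 Comparison with Baselines

**1) Centralized Scheduling:** Any scheduler loses a packet when $B+1$ packets reach one device in one slot, so its loss is $\Omega(N^{-B})$. For fixed $\delta>0$, a work-conserving scheduler has exponentially decaying busy-period tails. Except with probability $N^{-\omega(1)}$, all packets present arrived in the last $\ln^2N$ slots. Its loss is therefore $O((\ln^2N/N)^B)$. The centralized exponent is $B$, so Theorem 4(a) says that decentralization removes $\beta(\delta)$ spaces from each buffer.

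**2) Protocols Without Headers:** Policies that act only on local information and channel feedback pay a much larger penalty.

**Corollary 1 (Value of a Report).** *Suppose that all headers are empty and $N$ is sufficiently large. If $1\le b\le B$ and $\delta\le1/(2048b^2)$, every protocol has $L=\Omega(N^{-(B-b)})$. If $\delta=0$, every protocol has $L\ge1/(1088(B+1)^2)$.*

*Proof.* In Step 3 of the proof of Theorem 3, let the controller assume that every lone transmission by device $i$ carries a packet. The simulation is still correct until the first fault, and the poll times now depend only on the seed.

Given the seed and the past, survival for a further time $4b^2$ requires a Poisson variable of mean $4b^2$ to take one of at most $b$ values. Each value has probability at most $1/(2b)$. The mean lifetime is therefore at most $8b^2$. The rest of that proof applies with $8b^2$ in place of $M_b$. ∎

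| Information available | Gap $\delta$ needed for vanishing loss | Buffer penalty as $\delta\to0$, capped at $B$ |
|---|---|---|
| All queues visible | any $\delta>0$ | $0$ |
| One header integer, or arbitrary headers | $((e+o(1))\ln B/B)^B$ | $(1+o(1))\ln(1/\delta)/\ln\ln(1/\delta)$ |
| Channel feedback only | $\Omega(B^{-2})$ | $\Omega(\delta^{-1/2})$ |

**3) Exhaustive Service:** The reserve is essential in the single-queue game. Consider a controller that empties the queue before every positive wait, and put $\tau^*=(b!)^{1/b}$. A wait of length at most $\tau^*$ ends in an empty poll with probability at least $e^{-\tau^*}$. A longer wait lets the queue reach $b$ with probability at least $e^{-\tau^*}(\tau^*)^b/b!=e^{-\tau^*}$. Each wait lasts at most $b$ on average, because $b$ arrivals end it. The mean lifetime is therefore at most $be^{\tau^*}=e^{(1/e+o(1))b}$, which is only exponential.

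## 6 Conclusion

For large slotted RA networks with comparable Poisson rates, the optimal packet loss is governed by the lifetime $M_b$ of a single-queue game, and $M_b^{1/b}\sim b/(e\ln b)$. Near full load, decentralization costs about $\ln(1/\delta)/\ln\ln(1/\delta)$ buffer spaces per device. One piggybacked integer attains this penalty, and longer messages cannot improve its leading term.

These results are asymptotic in $N$ and do not predict the loss of small networks such as the four-device experiments in [1]. They also assume error-free feedback and one-slot frames. The exact exponent at non-regular loads remains open.
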